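# Strict minimizers of order beyond the Bézout number in polynomial multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the largest possible order of a strict local minimizer of a multi-objective problem given by finitely many real polynomials of degree at most $d$ in $n$ variables. In 1999 Kollár bounded this order by $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$ and raised the possibility that the Bézout number $d^n$ is the true bound. We show that it is not. There is an absolute constant $n_0$ such that an order of at least $(1.04\,d)^n$ occurs for every $d\ge2$ and $n\ge n_0$, even with linearly independent constraint gradients and positive multipliers. Hence an exponential factor in Kollár's bound is unavoidable, already for quadratic data. For each $n\ge7$, the bound $d^n$ also fails for all sufficiently large $d$. Consequences are derived for minima of a single polynomial and for linear semi-infinite problems.

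**MSC:** Primary 90C29; 14P10; secondary 90C23; 90C34

**Keywords:** strict minimizer of higher-order; multi-objective optimization; semi-infinite optimization; Łojasiewicz exponent; Bézout number

## 1 Introduction

Strict minimizers of higher-order were studied in scalar optimization by Auslender [1] and Ward [2], and in multi-objective optimization by Jiménez [3]. The order measures how fast the objectives deteriorate away from the solution. It enters stability estimates and the convergence rates of discretization methods (see [1, 4]). For semi-infinite multi-objective problems, Yu [5] obtained necessary conditions with positive multipliers under constraint qualifications, and sufficient conditions under strong convexity of order $m$. The multiplier rule in [5] does not involve $m$, while the sufficient conditions take $m$ from their hypotheses. This leaves the question of how large $m$ may have to be when no convexity is assumed.

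For polynomial data the question has a precise form. Let $L(n,d)$ be the supremum of the orders of strict local minimizers, over all problems in $n$ variables with finitely many objectives and constraints of degree at most $d$. Gwoździewicz [6] proved the bound $(d-1)^n+1$ for one objective without constraints. Kollár [7] treated the general case, and his results give

$$d^n\le L(n,d)\le B(n-1)\,d^n,\qquad B(n-1)=\binom{n-1}{\lfloor (n-1)/2\rfloor}. \tag{1.1}$$

In [7, Remark 5] he raised the possibility that the factor $B(n-1)$ can be removed. The exponent $d^n$ is the correct one over the complex numbers [8]. It has recently been shown to be correct for systems of convex polynomial inequalities as well [9], which answers a question of Borwein, Li and Yao [10]. Upper bounds for semi-infinite polynomial systems and for general semialgebraic functions can be found in [11, 12]. To our knowledge, no example with $L(n,d)>d^n$ was known.

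In this paper we answer Kollár's question in the negative, in every degree $d\ge2$. We prove that there is an absolute constant $n_0$ such that

$$L(n,d)\ge(1.04\,d)^n\quad\text{for all }d\ge2,\ n\ge n_0 .$$

Thus $B(n-1)$ cannot be replaced by any subexponential factor. We also prove that, for each fixed $n\ge7$,

$$\liminf_{d\to\infty}\frac{L(n,d)}{d^n}\ge\max\left\{\frac54,\ \frac{2^{r+1}}{r(r+3)}\right\},\qquad r=\left\lfloor\frac{n-1}{3}\right\rfloor .$$

Kollár also asked for the best exponent for a single polynomial. In degree $2d$ the standard example has order $2d^n$, and the better examples recorded in [7] gain a constant factor. For $d\ge2$ and $n\ge n_0$ we gain the factor $1.04^n$.

The proofs combine two ideas. First, a ratio of products of affine functions can attain a local extremum along a nonlinear curve. This is known in the theory of hyperplane arrangements, where it arises from nets such as the Pappus and braid arrangements (see [13, 14]). One equation on a product of many such ratios then forces, over the reals, many equations of degree larger than $d$. Second, the long product can be evaluated with few additional variables, by storing its factors in the chain of equations that already produces the Bézout number. This reuse of occupied variables was suggested by catalytic computation [15]. No result from [13–15] is needed in the proofs.

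Section 2 fixes the terminology and gives two elementary reductions. Section 3 contains the construction in fixed degree and its consequences. Section 4 treats fixed dimension and large degree.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of the coordinates. All polynomials have real coefficients. The letter $C$ denotes positive constants, and $a\asymp b$ means that $a/b$ stays between two positive constants.

We consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0\ \text{ for } t\in T,\quad x\in\mathbb R^n,$$

with feasible set $\Omega$. An equality constraint is regarded as two inequalities.

**Definition 2.1** (see [3, 5]) A point $\bar x\in\Omega$ is a *strict local minimizer* for (P) if $\max_i(f_i(x)-f_i(\bar x))>0$ for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$. It is a *strict local minimizer of order* $m>0$ if, for some $c>0$,

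$$\max_{1\le i\le p}\big(f_i(x)-f_i(\bar x)\big)\ge c\|x-\bar x\|^m\quad\text{for all }x\in\Omega\text{ near }\bar x .$$

The infimum of these numbers $m$ is called *the order* of $\bar x$ and is denoted by $\operatorname{ord}(\bar x)$.

**Remark 2.1** This is Definition 2.5 of [5] on a small ball around $\bar x$, with real $m$ allowed. Halving $c$ shows that it is equivalent to the semi-strict notion of [5] on that ball. To prove $\operatorname{ord}(\bar x)\ge m$, it is enough to find feasible points $x\ne\bar x$ tending to $\bar x$ at which $\max_i(f_i(x)-f_i(\bar x))\le C\|x-\bar x\|^m$.

**Lemma 2.1** (see [7, Theorem 4]) *Let $\Phi$ be the maximum of finitely many polynomials of degree at most $d$ on $\mathbb R^n$. If $\Phi>0$ on a punctured neighborhood of $0$, then $\Phi(x)\ge c\|x\|^{B(n-1)d^n}$ near $0$ for some $c>0$.*

Applied to the maximum of the functions $f_i-f_i(\bar x)$ and $g_t$, with $T$ finite, this gives the upper bound in (1.1). The lower bound comes from the following standard chain.

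**Example 2.1** Minimize $x_n^d$ subject to $x_1\ge0$ and $x_{i-1}^d\le x_i$ for $i=2,\dots,n$. The origin is the only solution, and the feasible points $(\tau,\tau^d,\dots,\tau^{d^{n-1}})$ show that its order is at least $d^n$.

It is convenient to work first with one objective and equality constraints.

**Definition 2.2** A *regular system of type* $(n,d,m)$ consists of polynomials $F$ and $G=(G_1,\dots,G_q)$ on $\mathbb R^n$, of degree at most $d$ and vanishing at $0$, such that:

(a) $\nabla G_1(0),\dots,\nabla G_q(0)$ are linearly independent, and $\nabla F(0)=0$;

(b) $F(x)>0$ for all $x\neq0$ near $0$ with $G(x)=0$;

(c) there is an analytic arc $\gamma$ with $\gamma(0)=0$, $\gamma'(0)\ne0$, $G(\gamma(\tau))=0$ and $F(\gamma(\tau))=O(|\tau|^m)$.

**Proposition 2.1** *Let $(F,G)$ be a regular system of type $(n,d,m)$, and let $1\le p\le q$. Define* (P) *by*

$$f_i=G_i\quad(1\le i<p),\qquad f_p=F-\sum_{j=1}^qG_j,\qquad g_t=G_t\quad(p\le t\le q).$$

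*Then $0$ is a strict local minimizer with $\operatorname{ord}(0)\ge m$. All constraints are active at $0$, their gradients there are linearly independent, and*

$$\sum_{i=1}^p\nabla f_i(0)+\sum_{t\in T}\nabla g_t(0)=0. \tag{2.1}$$

*Proof* Let $x$ be a feasible point near $0$ with $f_i(x)\le0$ for all $i$. Then $G_j(x)\le0$ for all $j$, and $F(x)\le-\|G(x)\|_1$. By (a) and the inverse function theorem, there is $x'$ with $G(x')=0$ and $\|x'-x\|\le C\|G(x)\|_1$. Since $\nabla F(0)=0$, for $x$ close enough to $0$ we obtain

$$0\le F(x')\le F(x)+\tfrac12\|G(x)\|_1\le-\tfrac12\|G(x)\|_1 .$$

Hence $G(x)=0$ and $F(x)\le0$, so $x=0$ by (b). Thus $0$ is a strict local minimizer. The arc in (c) is feasible and gives $\operatorname{ord}(0)\ge m$. The other assertions follow from (a). $\square$

**Lemma 2.2** *Suppose that there is a regular system of type $(n,d,m)$ with $q$ constraints. Then there is one of type $(n+1,d,m)$ with $q+1$ constraints. For each integer $e\ge2$, there is also one of type $(n,de,me^n)$ with $q$ constraints.*

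*Proof* For the first assertion, add the constraint $x_{n+1}=0$.

For the second, we may permute the coordinates and reparametrize $\gamma$ so that $\gamma_1(\tau)=\tau$. Put

$$\Psi(y)=\big(y_n^e,\ y_2-y_1^e,\ \dots,\ y_n-y_{n-1}^e\big)$$

and consider $(F\circ\Psi,G\circ\Psi)$. The image of $D\Psi(0)$ is the hyperplane $\{x_1=0\}$. It is complementary to the vector $\gamma'(0)\in\ker DG(0)$, so $DG(0)D\Psi(0)$ is surjective. This gives (a). Property (b) holds because $\Psi(y)=0$ only for $y=0$.

By the implicit function theorem, the equations

$$y_1=\tau,\qquad y_i-y_{i-1}^e=\gamma_i(y_n^e)\quad(i=2,\dots,n)$$

define an analytic arc $y(\tau)$ through $0$, on which $\Psi(y)=\gamma(y_n^e)$. Induction on $i$ gives $|y_i|\le C(|\tau|^{e^{i-1}}+|y_n|^e)$. Taking $i=n$ yields $y_n=O(|\tau|^{e^{n-1}})$. Therefore $F(\Psi(y(\tau)))=O(|\tau|^{me^n})$, which is (c). $\square$

## 3 Lower bounds in fixed degree

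We start with an identity in two variables. Define the linear forms

$$\alpha_1=-5\xi+6\eta,\qquad \alpha_2=8\xi+3\eta,\qquad \alpha_3=-3\xi-2\eta .$$

Let $\ell_1,\dots,\ell_6$ be the six functions $1\pm\alpha_1$, $1\pm\alpha_2$, $1\pm\alpha_3$, and let $\ell_7=1+7\xi$ and $\ell_8=1-7\xi$. Put

$$R=\frac{\ell_1\ell_2\cdots\ell_6}{(\ell_7\ell_8)^2},\qquad \psi=7\eta+\alpha_1\alpha_2\alpha_3 .$$

**Lemma 3.1** *We have*

$$R=1-\frac{\psi^2}{(1-49\xi^2)^2}. \tag{3.1}$$

*Moreover, $\psi(\xi,0)=120\xi^3$, and every zero of $\psi$ near the origin satisfies $|\eta|\le C|\xi|^3$.*

*Proof* Direct expansion gives

$$\alpha_1+\alpha_2+\alpha_3=7\eta,\qquad \alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1=-49\xi^2 .$$

Hence $\prod_i(1+\alpha_i)=1-49\xi^2+\psi$ and $\prod_i(1-\alpha_i)=1-49\xi^2-\psi$. Multiplying these two equalities proves (3.1). The value of $\psi(\xi,0)$ is immediate. If $\psi=0$, then $7|\eta|\le C(|\xi|^3+|\eta|^3)$, which gives the last assertion. $\square$

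Fix integers $d\ge2$ and $k\ge1$, and set

$$r=k^2,\qquad s=8k^2,\qquad D=d^k .$$

The *basic variables* are $v,x_0,\dots,x_s,z_1,\dots,z_r$. We use $z_0$ as a second name for $x_s$. Every $j\in\{1,\dots,s\}$ can be written uniquely as

$$j=(8a+\nu-1)k+i,\qquad 0\le a\le k-1,\quad 1\le\nu\le8,\quad 1\le i\le k .$$

For this $j$, define

$$Q_j=\ell_\nu\big(z_{e-1}^{\,d-1},z_e\big),\qquad\text{where } e=ak+i .$$

Then $\deg Q_j\le d-1$ and $Q_j(0)=1$. The *basic equations* are

$$x_0=v^2+z_1^2+\dots+z_r^2,\qquad x_jQ_j=x_{j-1}^d\quad(j=1,\dots,s). \tag{3.2}$$

The chain in (3.2) consists of $8k$ consecutive blocks of length $k$, indexed by the pairs $(a,\nu)$. The block $(a,\nu)$ runs from $b_{a\nu}=x_{(8a+\nu-1)k}$ to $c_{a\nu}=x_{(8a+\nu)k}$. Consider the monomials

$$B_+=\prod_{a=0}^{k-1}\prod_{\nu=1}^6b_{a\nu},\quad B_-=\prod_{a=0}^{k-1}(b_{a7}b_{a8})^2,\quad C_+=\prod_{a=0}^{k-1}\prod_{\nu=1}^6c_{a\nu},\quad C_-=\prod_{a=0}^{k-1}(c_{a7}c_{a8})^2 .$$

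We now add *auxiliary variables*, each with one equation that expresses it through earlier variables.

(i) The four monomials are computed one multiplication at a time, by equations of the form $y=y'y''$. This takes $2(6k-1)+2(4k-1)=20k-4$ variables.

(ii) The powers $B_+^D$ and $B_-^D$ are computed by $2k$ equations of the form $y=(y')^d$.

(iii) Write $[M]$ for the variable that holds the monomial $M$. Two last variables are defined by $\zeta=z_r^2$ and $\omega=(1+\zeta)[C_+]$.

The total number of variables is

$$n_k=(s+r+2)+(22k-2)=9k^2+22k .$$

Let $G$ be the list of differences between the two sides of all basic and auxiliary equations. It has $n_k-k^2-1$ components, all of degree at most $d$. The objective is the quadratic form

$$F=[B_-^D]\,\omega-[B_+^D]\,[C_-].$$

**Lemma 3.2** *At every nonzero real solution of $G=0$ sufficiently close to the origin, the variables $x_0,\dots,x_s$ are positive and*

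$$\frac{B_+^DC_-}{B_-^DC_+}=W,\qquad\text{where } W=\prod_{a=0}^{k-1}\prod_{i=1}^kR\big(z_{ak+i-1}^{\,d-1},z_{ak+i}\big)^{d^{k-i}} . \tag{3.3}$$

*Furthermore $W\le1$, with equality if and only if*

$$\psi\big(z_{e-1}^{\,d-1},z_e\big)=0\quad\text{for } e=1,\dots,r. \tag{3.4}$$

*If* (3.4) *holds at such a solution, then $z_r\ne0$.*

*Proof* Near the origin all $Q_j$ are positive. If $x_0=0$, then (3.2) forces all basic variables to vanish, and the auxiliary variables vanish with them. So $x_0>0$, and then $x_j=x_{j-1}^d/Q_j>0$ for every $j$.

Iterating this relation through the block $(a,\nu)$ gives

$$\frac{b_{a\nu}^D}{c_{a\nu}}=\prod_{i=1}^k\ell_\nu\big(z_{ak+i-1}^{\,d-1},z_{ak+i}\big)^{d^{k-i}} .$$

Raise this equality to the power $1$ if $\nu\le6$ and to the power $-2$ if $\nu=7,8$, and multiply over all $(a,\nu)$. The left sides give the quotient in (3.3). On the right, the exponent $d^{k-i}$ does not depend on $\nu$. Hence the eight factors with the same $(a,i)$ combine into a power of $R$, which proves (3.3).

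By (3.1), every factor of $W$ lies in $(0,1]$ near the origin, and it equals $1$ exactly when the corresponding equation in (3.4) holds.

Finally, suppose that (3.4) holds and $z_r=0$. Since $\psi(\xi,0)=120\xi^3$, we get $z_{r-1}=0$, then $z_{r-2}=0$, and eventually $z_0=0$. This contradicts $z_0=x_s>0$. $\square$

**Lemma 3.3** *The pair $(F,G)$ is a regular system of type $(n_k,d,N_k(d))$, where*

$$N_k(d)=4\big(3(d-1)d^8\big)^{k^2}.$$

*Proof* The linear parts of the basic equations are $x_0,\dots,x_s$. The linear part of an auxiliary equation is its new variable, except for the last one, where it is $\omega-[C_+]$. These linear forms are independent, and $F$ is a quadratic form. So Definition 2.2(a) holds.

At a nonzero solution of $G=0$ near the origin, Lemma 3.2 gives

$$F=B_-^DC_+\big((1-W)+z_r^2\big),\qquad B_-^DC_+>0. \tag{3.5}$$

The terms $1-W$ and $z_r^2$ are nonnegative, and by the same lemma they do not vanish together. This proves (b).

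To prove (c), put $v=\tau$ and regard (3.2) and (3.4) as equations for $x_0,\dots,x_s,z_1,\dots,z_r$. Their Jacobian with respect to these unknowns at the origin is diagonal, with entries $1$ and $7$. So they have a unique small solution, which is analytic in $\tau$. Together with the resulting values of the auxiliary variables, it forms an arc $\gamma$ in $\{G=0\}$ with $\gamma(0)=0$ and $\gamma'(0)\ne0$.

Along this arc, (3.2) gives $x_0=O(\tau^2)$ and $x_j=O(|x_{j-1}|^d)$. Hence

$$z_0=x_s=O\big(|\tau|^{2d^{8r}}\big).$$

By Lemma 3.1, $z_e=O(|z_{e-1}|^{3(d-1)})$ for $e=1,\dots,r$. Therefore

$$z_r^2=O\big(|\tau|^{4d^{8r}(3(d-1))^r}\big)=O\big(|\tau|^{N_k(d)}\big). \tag{3.6}$$

Since $W=1$ on the arc, (3.5) and (3.6) prove (c). $\square$

Each of $x_1,\dots,x_s$ has contributed a factor $d$ to the order, and each of $z_1,\dots,z_r$ has contributed $3(d-1)>d$. Only $O(k)$ further variables were used. This leads to the main result.

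**Theorem 3.1** *There is an absolute constant $n_0$ with the following property. For all integers $d\ge2$, $n\ge n_0$ and $1\le p\le8n/9$, there is a problem* (P) *in $\mathbb R^n$ with $p$ objectives and finitely many constraints, all polynomials of degree at most $d$, such that:*

(a) *the origin is a strict local minimizer and $\operatorname{ord}(0)\ge(1.04\,d)^n$;*

(b) *all constraints are active at the origin, their gradients there are linearly independent, and* (2.1) *holds.*

*In particular,*

$$1.04^n\le\frac{L(n,d)}{d^n}\le2^{n-1}\quad\text{for all }d\ge2,\ n\ge n_0 .$$

*Moreover, $\liminf_{n\to\infty}L(n,d)^{1/n}\ge d\,(3-3/d)^{1/9}$ for every fixed $d\ge2$.*

*Proof* For $n\ge n_1=31$, let $k=k(n)$ be the largest integer with $n_k\le n$. By Lemmas 3.3 and 2.2, there is a regular system of type $(n,d,N_k(d))$ with $q=n-k^2-1\ge8n/9$ constraints. Since $k^2/n\to1/9$,

$$\lim_{n\to\infty}N_{k(n)}(d)^{1/n}=d\,(3-3/d)^{1/9}\ge(3/2)^{1/9}d>1.046\,d. \tag{3.7}$$

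Together with Proposition 2.1, this proves the last assertion.

By (3.7), we can choose $n_0$ so that $N_{k(n)}(d)\ge(1.046\,d)^n$ whenever $n\ge n_0$ and $2\le d\le200$. For $d>200$, apply Lemma 2.2 with $e=\lfloor d/2\rfloor$ to the quadratic system. The result is a regular system of type $(n,2e,(1.046\cdot2e)^n)$. Here $2e\le d$ and

$$1.046\cdot2e\ge1.046\cdot0.995\,d>1.04\,d .$$

Thus, for all $d\ge2$ and $n\ge n_0$, there is a regular system of type $(n,d,(1.04\,d)^n)$ with at least $8n/9$ constraints. Proposition 2.1 gives (a) and (b). The upper bound for $L(n,d)$ follows from (1.1). $\square$

**Remark 3.1** After division by $p$, (2.1) is the multiplier rule of [5, Theorem 3.1] with all multipliers equal to $1/p$. So the large order occurs at points that are regular in the first-order sense. The construction is explicit. For example, $d=2$ and $k=38$ give quadratics with integer coefficients in $n=13832$ variables for which the order exceeds $2^n$.

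The next corollary shows that the phenomenon does not depend on inequalities.

**Corollary 3.1** *Let $d\ge2$ and $n\ge n_0$.*

(a) *There is a polynomial map $H$ on $\mathbb R^n$ of degree at most $d$, with an isolated real zero at $0$, such that an estimate $\|H(x)\|\ge c\|x\|^m$ near $0$ with $c>0$ requires $m\ge(1.04\,d)^n$.*

(b) *There is a polynomial on $\mathbb R^n$ of degree at most $2d$ with an unconstrained strict local minimizer whose order is at least $2(1.04\,d)^n$.*

*Proof* Take $H=(F,G)$ for the regular system obtained in the proof of Theorem 3.1. For (b), take $\|H\|^2$. $\square$

**Remark 3.2** Kollár's question also covers the estimate at infinity in [7, Theorem 4]. It states that $\Phi(x)\ge c\|x\|^{-B(n-1)d^n}$ for large $\|x\|$, provided that $\Phi>0$ for large $\|x\|$. Here too $d^n$ is not enough. Take the system of Lemma 3.3 in the variables $X\in\mathbb R^{n_k}$, add a variable $y$, and let $\Phi$ be the maximum of

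$$\pm F,\qquad \pm G_j,\qquad \|X\|^2-\varepsilon^2,\qquad \pm(yv-1).$$

For small $\varepsilon>0$ we have $\Phi>0$ everywhere, while $\Phi(\gamma(\tau),1/\tau)=O(|\tau|^{N_k(d)})$. For fixed $d\ge2$ and large $k$, (3.7) gives $N_k(d)>(1.04\,d)^{n_k+1}$.

In a semi-infinite problem, the same index set can be used for every decision variable, so the gain is repeated.

**Corollary 3.2** *Let $d\ge2$, $k\ge1$ and $n=n_k$. There is a compact set $\Gamma\subset\mathbb R^n$, described by finitely many polynomial equations and inequalities of degree at most $d$, with the following property. Let $v(t)$ and $\zeta(t)$ denote the coordinates $v$ and $\zeta$ of $t\in\Gamma$. For every $l\ge1$, the linear semi-infinite problem*

$$\text{Minimize } y_l\quad\text{subject to } y_0\ge0,\quad \zeta(t)\big(y_{i-1}-v(t)\big)\le y_i\ \text{ for } t\in\Gamma,\ i=1,\dots,l,$$

*has the origin as its only solution, and $\operatorname{ord}(0)\ge(N_k(d)+1)^l$. For fixed $d$ and large $k$, this exceeds $(1.04\,d)^{nl}$.*

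*Proof* Define $\Gamma$ by

$$G=0,\qquad [B_-^D][C_+]=[B_+^D][C_-],\qquad v\ge0,\qquad \|t\|^2\le\varepsilon^2,$$

with $\varepsilon>0$ small. By Lemma 3.2, every point of $\Gamma$ satisfies (3.4). By the uniqueness in the proof of Lemma 3.3, $\Gamma=\{\gamma(\tau):0\le\tau\le\tau_0\}$ for some $\tau_0>0$. Write $N=N_k(d)$. Lemma 3.2 and (3.6) give $0<\zeta(t)\le Cv(t)^N$ on $\Gamma\setminus\{0\}$.

It follows that $\varphi(y)=\max_{t\in\Gamma}\zeta(t)(y-v(t))$ satisfies $\varphi(0)=0$ and $0<\varphi(y)\le Cy^{N+1}$ for $y>0$. The constraints say that $y_0\ge0$ and $y_i\ge\varphi(y_{i-1})$. Hence all $y_i$ are nonnegative, and $y_l=0$ forces all of them to vanish. The feasible points given by $y_0=\tau>0$ and $y_i=\varphi(y_{i-1})$ yield the bound on the order. The last assertion follows from (3.7). $\square$

## 4 Lower bounds in fixed dimension

When the degree is large, the auxiliary variables can be avoided, because a root of the long product can be written as a quotient of two monomials of degree at most $d$. The problems in this section are not claimed to satisfy a constraint qualification.

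**Lemma 4.1** *Let $\ell_1,\dots,\ell_h$ be real affine functions on $\mathbb R^r$ with $\ell_i(0)=1$, whose linear parts span the dual space. Let $\mu_1,\dots,\mu_h$ be integers, at least one of which is $\pm1$. Put*

$$S=\prod_{i=1}^h\ell_i^{\mu_i},\qquad \sigma=\max\Big\{\sum_{\mu_i>0}\mu_i,\ \sum_{\mu_i<0}|\mu_i|\Big\}.$$

*Suppose that there are a linear form $\lambda$, a number $m>0$ and an analytic arc $\gamma$ with $\gamma(0)=0$ such that:*

(a) *$S(y)>1$ for all $y$ near $0$ with $\lambda(y)>0$;*

(b) *$\lambda(\gamma(\tau))=\tau$ and $S(\gamma(\tau))=1+O(|\tau|^m)$.*

*Then $\liminf_{d\to\infty}L(n,d)/d^n\ge m/\sigma$ for every $n\ge h+1$.*

*Proof* By adding factors $\ell_i=1$ with exponent $0$ and renumbering, we may assume that $n=h+1$ and $\mu_h=\pm1$. Let $D$ be a large integer. In the variables $x_1,\dots,x_n$, define

$$u_i=\frac{x_i^D}{x_{i+1}}\quad(1\le i<h),\qquad u_h=\frac{x_h^D\,x_1^{e_1}\cdots x_h^{e_h}}{x_n^\sigma},\qquad w=x_n^D .$$

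The integers $e_i\in\{0,\dots,\sigma-1\}$ are chosen as follows. In $\prod_iu_i^{\mu_i}$, the variable $x_n$ has exponent $-\sigma\mu_h$. For $i\le h$, the variable $x_i$ has exponent $\mu_iD-\mu_{i-1}+\mu_he_i$, where $\mu_0=0$. Since $\mu_h=\pm1$, we can choose each $e_i$ so that this exponent is divisible by $\sigma$. Then

$$\prod_{i=1}^hu_i^{\mu_i}=\Big(\frac{U_+}{U_-}\Big)^\sigma \tag{4.1}$$

for two distinct coprime monomials $U_+$ and $U_-$. By the definition of $\sigma$, their degrees are at most $D+O(1)$ as $D\to\infty$.

Let $E\subset\mathbb R^{h+1}$ be the affine subspace $\{(\ell_1(y),\dots,\ell_h(y),\lambda(y)):y\in\mathbb R^r\}$. Fix a small $\varepsilon\in(0,1)$. We minimize $f=U_+-U_-$ under the following constraints:

(i) $x_i\ge0$ for all $i$;

(ii) $1-\varepsilon\le u_i\le1+\varepsilon$ for all $i$, multiplied by the denominator of $u_i$;

(iii) finitely many affine equations expressing $(u_1,\dots,u_h,w)\in E$, multiplied by $x_2\cdots x_hx_n^\sigma$.

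These constraints are polynomial, and the origin is feasible. All degrees are at most $D+K$, with $K$ independent of $D$.

By (ii), the numerator and the denominator of each $u_i$ vanish together. Hence every nonzero feasible point has all coordinates positive. At such a point, (iii) gives $y$ with $u_i=\ell_i(y)$ for all $i$ and $\lambda(y)=w>0$. The spanning assumption and (ii) give $\|y\|\le C\varepsilon$. For small $\varepsilon$, (a) and (4.1) now imply

$$f=U_-\big(S(y)^{1/\sigma}-1\big)>0. \tag{4.2}$$

Next, for small $\tau>0$, we solve $u_i=\ell_i(\gamma(\tau))$ and $w=\tau$ in positive $x$. These equations are linear in the logarithms. The first $h$ of them express the other coordinates through $x_1$, and give $x_i\asymp x_1^{a_i}$, where

$$a_i=D^{i-1}\quad(i\le h),\qquad a_n=\frac1\sigma\Big(D^h+\sum_{i=1}^he_ia_i\Big)\ge\frac{D^h}{\sigma}\ge1 .$$

The last equation then determines $x_1$, with $\tau\asymp x_1^{Da_n}$. The resulting points $x(\tau)$ are feasible, tend to $0$, and satisfy $\|x(\tau)\|\asymp x_1$.

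Along these points $U_+/U_-\to1$. As $U_+\ne U_-$, neither monomial is constant, so $f(0)=0$. By (4.2), the origin is the only solution. By (b),

$$f(x(\tau))\le C\tau^m\le C'\|x(\tau)\|^{mD^n/\sigma}.$$

Thus $\operatorname{ord}(0)\ge mD^n/\sigma$. Taking $D=d-K$ completes the proof. $\square$

It remains to find a ratio $S$ for which $m$ is larger than the degree $\sigma$. Six affine factors are enough.

**Theorem 4.1** *For every $n\ge7$,*

$$\liminf_{d\to\infty}\frac{L(n,d)}{d^n}\ge\frac54 .$$

*In particular, $L(n,d)>d^n$ for all sufficiently large $d$.*

*Proof* On $\mathbb R^2$, take

$$S(\xi,\eta)=\frac{(1+5\xi+\sqrt{12}\,\eta)(1+5\xi-\sqrt{12}\,\eta)}{(1-\xi+\eta)(1+2\xi-4\eta)(1+3\xi+3\eta)(1+6\xi)} .$$

Here $h=6$ and $\sigma=4$. The numerator minus the denominator equals

$$(\eta-6\xi^2)^2+72\xi\eta(\eta-\xi^2)+12\eta^2(\eta-3\xi^2+6\xi\eta).$$

With $\delta=\eta-6\xi^2$, this becomes

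$$\delta^2+2160\,\xi^5+O\big(|\xi|\delta^2+|\xi|^3|\delta|+|\delta|^3+\xi^6\big).$$

Since $|\xi|^3|\delta|\le|\xi|^{1/2}(\delta^2+|\xi|^5)$, the remainder is $o(\delta^2+|\xi|^5)$. Hence $S>1$ near the origin when $\xi>0$, and $S(\tau,6\tau^2)=1+O(|\tau|^5)$. Lemma 4.1 applies with $\lambda=\xi$ and $m=5$. $\square$

In higher dimensions we use a telescoping product, in which three affine factors are enough to double the order.

**Theorem 4.2** *Let $n\ge7$ and $r=\lfloor(n-1)/3\rfloor$. Then*

$$\liminf_{d\to\infty}\frac{L(n,d)}{d^n}\ge\frac{2^{r+1}}{r(r+3)} .$$

*Proof* For $a>1$, define

$$\theta_a(\xi,\eta)=\frac{(1+\xi)\big(1-\xi+(1+1/a)\eta\big)}{1+\eta}.$$

Expansion gives

$$\theta_a-1=\frac{\eta/a-\xi^2+(1+1/a)\xi\eta}{1+\eta}, \tag{4.3}$$

$$1+a^2(\theta_a-1)=\frac{(1+a\xi)\big(1-a\xi+(a+1)\eta\big)}{1+\eta}. \tag{4.4}$$

For $y\in\mathbb R^r$ and $2\le j\le r$, write $\rho_j=\theta_{\sqrt j}(y_j,y_{j-1})$, and put

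$$S(y)=\frac{(1+y_1)^2}{1+2y_1}\ \prod_{j=2}^r\frac{\rho_j^{\,j}}{1+j(\rho_j-1)} .$$

By Bernoulli's inequality, $S\ge1$ near $0$, with equality only if $y_1=0$ and all $\rho_j=1$. In that case (4.3) gives $y_2=0,\dots,y_r=0$ in turn. Thus $S(y)>1$ for all small $y\neq0$.

Set $y_r=\tau$ and solve $\rho_j=1$ for $y_{j-1}$, successively for $j=r,\dots,2$. By (4.3), this gives an analytic arc with $y_{j-1}=O(y_j^2)$. On this arc,

$$S-1=\frac{y_1^2}{1+2y_1}=O\big(|\tau|^{2^r}\big).$$

Finally, we count the affine factors. By (4.4), the $j$th term of the product contains $(1+y_j)^j(1+y_{j-1})^{-(j-1)}$. These factors telescope, and we obtain

$$S=\frac{(1+y_1)(1+y_r)^r}{1+2y_1}\prod_{j=2}^r\frac{\big(1-y_j+(1+1/\sqrt j)\,y_{j-1}\big)^j}{(1+\sqrt j\,y_j)\big(1-\sqrt j\,y_j+(\sqrt j+1)y_{j-1}\big)} .$$

There are $h=3r$ affine factors, their linear parts span the dual space, and $1+y_1$ has exponent $1$. The numerator has degree $r(r+3)/2$ and the denominator has degree $2r-1$, so $\sigma=r(r+3)/2$. Since $n\ge3r+1$, Lemma 4.1 applies with $\lambda=y_r$ and $m=2^r$. $\square$

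## 5 Conclusions

The order of a strict local minimizer of a polynomial multi-objective problem is not bounded by the Bézout number. For every $d\ge2$ and $n\ge n_0$, the worst order for problems with finitely many constraints exceeds $d^n$ by a factor between $1.04^n$ and $2^{n-1}$. The lower bound holds with linearly independent constraint gradients and positive multipliers. This answers the question in [7, Remark 5] on the exponent $d^n$, and it shows that convexity cannot be dropped from the error bound in [9]. In large degree, the Bézout bound already fails in seven variables.

We have not determined the exact exponential growth rate of $L(n,d)/d^n$. By (1.1), $L(n,d)=d^n$ for $n\le2$, and our results do not decide whether this equality holds for $3\le n\le6$.
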